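# Short Explanations for Markov Logic Networks of Any Degree with Bounded Local Weight and Total Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based inference bounds the probability of a query using short conjunctions that decide it. It appears unsuited to Markov logic, where an atom may interact with all others. We show that the number of interactions is not the obstacle. Consider ground networks whose formulae are soft and of bounded arity, with bounded total absolute weight at each atom. We prove that such networks can be sampled exactly, each atom inspecting a constant expected number of evidence values, if and only if the total influence on each atom is bounded. Both conditions range over hard evidence and one-sided soft evidence. The degree is unrestricted and the weight bound need not be small. When the condition holds, a network on $n$ atoms is represented by a probabilistic program in which $n^{O(\log 1/\varepsilon)}$ explanations of length $O(\log 1/\varepsilon)$ bound any marginal to within $\varepsilon$. We do not bound the size of this program or the time to construct it. A separate deterministic algorithm computes bounds of the same width in $n^{O(\log 1/\varepsilon)}$ operations.

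## 1 Introduction

Under the distribution semantics (Sato 1995), a possible world is a function of independent choices. A few choices often suffice to decide a query, and collecting such *explanations* gives guaranteed bounds on its probability (Poole 1993). Renkens et al. (2014) turned this idea into an anytime algorithm for weighted model counting. They raised the prospect of extending it to Markov logic (Richardson and Domingos 2006), and they identified the difficulty: soft formulae make each atom depend on nearly every other.

For networks of bounded degree, recent local samplers get around this difficulty, since they generate an atom exactly after inspecting a small part of the network. Ground Markov logic networks, however, usually have degrees that grow with the domain. To our knowledge, degree-free guarantees were known only for weak interactions and for particular two-spin models.

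This paper gives a characterization that does not involve the degree. For soft formulae of bounded arity and bounded weight per atom, *every atom can be decided from a bounded expected amount of evidence if and only if the total influence on every atom is bounded*. Evidence here includes hard observations and soft evidence against atoms. When the condition holds, all atoms can be generated consistently, with exactly the right joint distribution, and the length of an explanation has an exponential tail. The result concerns how much an explanation has to mention, and we make no claim about the time needed to find it.

The proof carries out analytic continuation on unbiased estimators. An estimator has two costs: the number of evidence values it reads and the magnitude of its output. Only magnitudes limit the length of a Taylor step. We show that, by reading more evidence, the magnitude for first derivatives can always be reset to a value determined by the total influence. The magnitudes for higher derivatives then obey a triangular system that cannot blow up. Hence a constant number of steps leads from fully observed worlds to arbitrary evidence.

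Section 2 fixes the setting, and Section 3 defines explanations and states the main theorems. Section 4 gives the construction. Section 5 verifies the condition for several classes of networks, and Section 6 reviews related work.

## 2 Background

**Definition 1 (Network).** A ground Markov logic network consists of a set $V$ of $n\ge2$ Boolean atoms and finitely many formulae $F$ with real weights $w_F$. For a world $x\in\{0,1\}^V$, let $H(x)=\sum_F w_FF(x)$. It is an *$(r,W)$-network* if every formula mentions at most $r$ atoms and $\sum_{F\ni v}|w_F|\le W$ for every atom $v$.

*Evidence* is a vector $p\in([0,\frac12]\cup\{1\})^V$ of literal weights. It defines the weighted model count

$$Z(p)=\sum_x e^{H(x)}\prod_{v}p_v^{x_v}(1-p_v)^{1-x_v}$$

and a distribution $\mu^p$ proportional to the summands. We write $\mu^p(v)$ for the probability that $v$ is true.

The values $p_v=1,0,\frac12$ mean that $v$ is observed true, observed false, or unobserved. Evidence using only these values is *hard*. A value in $(0,\frac12)$ is soft evidence against $v$. We write $p[u]$ and $x[u]$ for the result of setting coordinate $u$ to $1$.

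**Example 1.** For every pair of atoms $a,b$, take the formula $\neg(a\wedge b)$ with weight $\beta/n$, where $\beta>0$. This is a $(2,\beta)$-network in which all atoms interact. Scaling weights with the domain in this way is an established modelling practice (Mittal et al. 2019).

**Definition 2 (Total Influence).** The *total influence* of a network is

$$\max_v\ \sup_p\ \sum_{u\ne v}\big|\mu^{p[u]}(v)-\mu^p(v)\big| ,$$

where $p$ ranges over all evidence. The sum includes atoms $u$ that $p$ observes to be false.

We mostly use the coordinates $\theta_v=-\ln(1-p_v)$. Put

$$T=\ln 2,\qquad \Theta_t=([0,t]\cup\{\infty\})^V .$$

Then $\Theta_T$ is the set of all evidence, $\Theta_0$ is the set of fully observed worlds, and $\theta[u]$ has $\theta_u=\infty$. We use the convention $\infty+\zeta=\infty$, so derivatives in infinite coordinates vanish. The central quantities are

$$q_v(\theta)=\frac{Z(\theta[v])}{Z(\theta)},\qquad \varphi_v(x)=e^{H(x[v])-H(x)},\qquad Q=e^W .$$

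**Lemma 1.** *In an $(r,W)$-network the following hold.*

*(a) $q_v(\theta)=\mathbb E_{\mu^\theta}\varphi_v\in[1/Q,Q]$ and $\mu^\theta(v)=p_vq_v(\theta)$.*

*(b) If $g(\theta)=\mathbb E_{\mu^\theta}\varphi$ for a function $\varphi$ on worlds, then*

$$\partial_ug(\theta)=q_u(\theta)\,\big(g(\theta[u])-g(\theta)\big).\tag{1}$$

*(c) If the total influence is at most $C$, then $\|\nabla q_v\|_1\le Q^2+4Q^5C$ on $\Theta_T$.*

*Proof.* Part (a) is immediate from the definitions.

For (b), write $g=Z_\varphi/Z$, where $Z_\varphi$ has the extra factor $\varphi(x)$ in each summand. Both sums are affine in $e^{-\theta_u}$, so $\partial_uZ=Z(\theta[u])-Z(\theta)$, and likewise for $Z_\varphi$. Apply the quotient rule.

For (c), let $\rho\in[1/Q,Q]$ be the ratio of the values of $Z$ at $p_v=1$ and at $p_v=0$. Then $q_v=\rho/(1-p_v+p_v\rho)$, whose derivative in $\rho$ lies in $[0,Q^2]$. The marginal of $v$ at $p_v=\frac12$ is $\rho/(1+\rho)$, whose derivative is at least $1/(4Q^2)$. Hence $\sum_{u\neq v}|q_v(\theta[u])-q_v(\theta)|\le4Q^4C$. Now use (1). The term $u=v$ contributes $q_v|1-q_v|\le Q^2$. □

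## 3 Explanations

A *probe* is a yes/no question "is $p_u\ge s$?", or the equivalent question about $\theta_u$. A *procedure* has a random tape, independent of the evidence, and accesses the evidence only through probes. For a fixed tape it is a binary decision tree. It may depend on the network in any way.

The answers on a branch explain the output: with that tape, all evidence giving these answers leads to the same output.

**Theorem 1.** *Fix $r$ and $W$. For any class of $(r,W)$-networks the following are equivalent, where $C$ and $K$ are uniform over the class.*

*(i) The total influence is at most some $C$.*

*(ii) There is a $K$ such that every atom $v$ has a procedure that, on all evidence $p$, outputs true with probability exactly $\mu^p(v)$ and makes at most $K$ probes in expectation.*

*(iii) There is a $K$ such that every network has a random tape $\omega$ and a world $X(p,\omega)$, distributed as $\mu^p$ for all evidence $p$, with the following property. For each $U\subseteq V$, a procedure with tape $\omega$ computes $X_U(p,\omega)$. For all $p$ and $k\ge1$, it makes at most $K(|U|+k)$ probes with probability at least $1-e^{-k}$.*

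*In the implication from (i) to (iii), $K$ depends only on $r$, $W$ and $C$.*

Clearly (iii) implies (ii). Given (ii), run the procedure with the same tape on $p$ and on $p[u]$. The outputs agree unless the run on $p$ probes $u$. Summing over $u$ gives (i) with $C=K$. The remaining implication is proved in Section 4.

To return to the distribution semantics, the tape must be replaced by small discrete choices, and these must count towards the length of an explanation.

**Definition 3 (Explanation).** A *program* consists of finitely many independent choices, together with a definition of each atom as a function of the choices and the hard evidence. It *represents* a network if, for all hard evidence $p$, the atoms have joint distribution $\mu^p$. An *explanation* of a literal is a conjunction that forces the literal, in which each conjunct gives the outcome of one choice or the value of one $p_u$. Its *length* is the number of conjuncts.

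Evidence is thus an input to the program. A choice with $m$ outcomes can be encoded by a binary tree of probabilistic facts, with at most $\lceil\log_2m\rceil$ literals per outcome.

**Theorem 2.** *For all $r,W,C$ there is a $K$ such that every $(r,W)$-network of total influence at most $C$ is represented by a program with the following properties.*

*(a) Each choice has at most $n+2$ outcomes.*

*(b) For every atom $v$ and $0<\varepsilon\le1/e$, there is a set of at most $(n+2)^{K\ln(1/\varepsilon)}$ mutually exclusive explanations of $v$ and of $\neg v$, each of length at most $K\ln(1/\varepsilon)$, whose total probability is at least $1-\varepsilon$ under all hard evidence.*

The explanations of $v$ give a lower bound on $\mu^p(v)$, and those of $\neg v$ give an upper bound. By (b), the two differ by at most $\varepsilon$.

## 4 Algorithm

Fix an $(r,W)$-network of total influence at most $C$. The following constants never change:

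$$A=4(Q^2+4Q^5C+1),\qquad B=2Q,\qquad G=\exp(2\cdot5^rW),\qquad z=\ln\!\Big(1+\frac1{2G}\Big),$$

$$R_0=\max(4G/z^2,\,32AB),\qquad\gamma=128AB,\qquad R=R_0e^{\gamma T},\qquad\delta=\frac1{2R}.$$

The construction has $\lceil T/\delta\rceil$ stages. Other constants, generically written $K$, may grow from stage to stage. They depend only on $r,W,C$ and the stage.

### Estimators

A procedure is *light* on $\Theta_t$ if, on every $\theta\in\Theta_t$, it halts almost surely and its number of probes $N$ satisfies $\Pr[N\ge k]\le Ke^{-k/K}$ for all $k$.

**Definition 4 (Estimator).** Let $a:\Theta_t\to\mathbb R^I$, where $I$ is finite. An *estimator of magnitude $M$* for $a$ is a light procedure whose output is $0$ or a signed unit vector $\pm e_i$, and has mean $a(\theta)/M$. When no magnitude is specified, it is a constant.

The magnitude can always be increased by outputting $0$ more often.

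We use two standard tools. The first is the maximal inequality for nonnegative supermartingales. If $\mathbb E[e^{cY_i}\mid\text{past}]\le e^{a}$ for all $i$, then with probability at least $1-e^{-k}$,

$$c\,(Y_1+\dots+Y_m)\le am+k\quad\text{for all }m.\tag{2}$$

In particular, suppose a procedure calls light procedures one after another, with fresh tapes, and the number of calls has an exponential tail. Then it is light.

The second tool is *doubling* (Nacu and Peres 2005). For each $\varepsilon>0$ there is an algorithm that uses independent tosses of a coin of unknown bias $\pi\in[0,\frac12-\varepsilon]$ and outputs heads with probability exactly $2\pi$. Its number of tosses has an exponential tail, with constants depending only on $\varepsilon$. It outputs heads only after seeing a head, since it would otherwise be wrong for small $\pi$.

The next lemma trades probes for magnitude, at a cost independent of $|I|$.

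**Lemma 2.** *If $a$ has an estimator on $\Theta_t$, and $\|a\|_1\le\alpha$ there, then $a$ has an estimator of magnitude $4(\alpha+1)$.*

*Proof.* Let the given estimator have magnitude $M$, output $Y$ and $N$ probes. Choose a constant $D$ such that $\Pr[N>D]\le1/(4M)$ on all inputs. Write $a/M=b+c$, where

$$b=\mathbb E[Y\mathbf 1_{N\le D}],\qquad c=\mathbb E[Y\mathbf 1_{N>D}].$$

Then $\|b\|_1\le(\alpha+\frac14)/M$.

For a tape $\omega$, let $L(\omega)$ be the set of indices appearing at leaves of depth at most $D$ in its decision tree. Thus $|L|\le2^D$. The numbers $\pi_i=\Pr[i\in L]$ sum to at most $2^D$ and do not depend on $\theta$.

Consider the following procedure. Choose $i$ with probability $\pi_i/2^D$, and output $0$ with the remaining probability. Draw $m=\lceil(2^{D+1}M)^2\rceil$ independent tapes conditioned on $i\in L$. Run each for at most $D$ probes, and let $\bar Y$ be the average of the values $Y_i\mathbf 1_{N\le D}$. Output $\operatorname{sign}(\bar Y)e_i$ with probability $|\bar Y|$, and otherwise $0$.

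Given $i$, the average $\bar Y$ has mean $b_i/\pi_i$ and standard deviation at most $m^{-1/2}$. So the output has mean $b/2^D$, and it is nonzero with probability at most $\|b\|_1/2^D+m^{-1/2}$.

Run this procedure with probability $2^D/(2^D+1)$. Otherwise run the original estimator and output $Y\mathbf 1_{N>D}$. The mixture is an estimator for $a$ of magnitude $M'=M(2^D+1)$. It is nonzero with probability at most

$$\frac{\|b\|_1+2^Dm^{-1/2}+1/(4M)}{2^D+1}\le\frac{\alpha+1}{M'} .$$

If $M'>4(\alpha+1)$, apply doubling to the coin "the output is nonzero". On heads return the first nonzero output seen, and on tails return $0$. The values of the nonzero outputs are independent of the pattern of zeros. So this halves the magnitude and doubles the probability of a nonzero output. A constant number of repetitions brings the magnitude to at most $4(\alpha+1)$. □

**Lemma 3.** *Suppose $q_u$ has an estimator of constant magnitude $\Lambda\ge2Q$ on $\Theta_t$. Then a coin of bias $q_u/\Lambda$ can be tossed by a light procedure, and $1/q_u$ has an estimator of magnitude $B$.*

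*Proof.* Let $\pi=q_u/\Lambda$ and $b=1/(Q\Lambda)$, so that $b\le\pi\le\frac12$. Given an output $Y$ of the estimator, declare heads with probability $(1-Y)/2$. This coin has bias $(1-\pi)/2\le(1-b)/2$. Double it and exchange heads and tails.

Next, multiply a coin of bias $1-\pi$ by an independent coin of bias $1/(2-b)$, and double the result. This gives bias $(1-\pi)/(1-b/2)$. Draw $j\ge0$ with probability $(b/2)(1-b/2)^j$. Output $1$ if $j$ such coins all show heads, and otherwise $0$. The mean is $b/(2\pi)=1/(Bq_u)$. □

### Revealing True Atoms

We now define a process that turns $\theta\in\Theta_t$ into a world while a *level* $\ell$ falls from $t$ to $0$. Fix a constant $\Lambda\ge2Q$. Each atom receives *marks* at the points of an independent Poisson process of rate $\Lambda$ on $(0,t]$. The state at level $\ell$ is $\theta^\ell\in\Theta_\ell$, where

$$\theta^\ell_u=\begin{cases}\infty&\text{if }\theta_u=\infty\text{ or }u\text{ has a successful mark in }(\ell,\theta_u],\\ \min(\theta_u,\ell)&\text{otherwise.}\end{cases}$$

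Marks are decided from the highest down. A mark of $u$ at level $\ell$ succeeds with probability $q_u(\theta^\ell)/\Lambda$.

Thus a coordinate equal to $\ell$ falls at unit speed and jumps to $\infty$ at rate $q_u$, whatever the value of $\Lambda$. For $g$ smooth in the finite coordinates, Dynkin's formula gives

$$\mathbb E\,g(\theta^0)-g(\theta)=\int_0^t\mathbb E\sum_{u:\,\theta^\ell_u=\ell}\Big(q_u(\theta^\ell)\big(g(\theta^\ell[u])-g(\theta^\ell)\big)-\partial_ug(\theta^\ell)\Big)\,d\ell.\tag{3}$$

By (1), the integrand vanishes when $g(\theta)=\mathbb E_{\mu^\theta}\varphi$. Hence **the world $\theta^0$ has distribution $\mu^\theta$**.

We will need nested runs of this process. A *client* is an almost surely halting randomized algorithm with input $\theta\in\Theta_t$ at level $t$. It may start an independent run from any state it holds and stop that run at a lower level, obtaining a new state. It accesses all these states only through probes.

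**Lemma 4.** *Suppose all $q_u$ have estimators on $\Theta_t$. Then any client can be simulated exactly by a procedure that probes only $\theta$. For each $k\ge1$, with probability at least $1-e^{-k}$, the simulation makes at most $K(N+k)$ probes, where $N$ is the number of probes made by the client. The constant $K$ does not depend on the client or on how deeply its runs are nested.*

*Proof.* Take $\Lambda$ as in Lemma 3, and give each mark its own tape for the coin of that lemma. Every state descends from $\theta$ through runs over disjoint intervals of levels, which together form a single run.

To answer "$\theta_u^\ell\ge s$?", expose all marks of $u$ above $\ell$ on this line of descent. Decide those not yet decided by running their coins. The probes of a coin are answered recursively, and its outcome is stored. If $s\le\ell$, the answer is that of "$\theta_u\ge s$?". Otherwise it is that of "$\theta_u\ge s'$?", where $s'$ is the level of the lowest successful mark of $u$ above $\ell$, or $\infty$ if there is none.

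So each probe, whether from the client or from a coin, costs one probe to $\theta$. The recursion moves to strictly higher levels and there are finitely many marks, so it halts almost surely.

Divide $(0,t]$ into $J$ equal bands of length $\eta$, numbered upwards. Let $S_j$ be the number of marks exposed in band $j$. Let $N_j$ be the number of probes made by the client or by coins of marks in bands $1,\dots,j$. Thus $N_0=N$. We prove two inequalities, revealing the randomness in a different order for each.

First, reveal marks only when they are exposed. Only the probes counted by $N_j$ expose anything in band $j$. Given the past, the number of new marks that such a probe finds there is dominated by a Poisson variable of mean $\Lambda\eta$. By (2) with $c=1$, with probability at least $1-e^{-k}$,

$$S_j\le2\Lambda\eta N_j+k.\tag{4}$$

Second, draw all marks and outcomes of a run when the run is started. Draw the tape of a mark only when its coin is first needed, conditioned on producing the prescribed outcome on the prescribed state. This gives the same joint distribution, because a tape affects the states and the client only through its outcome.

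In this order, the number of probes of a coin is determined as soon as its tape is drawn. Either outcome has probability at least $1/(Q\Lambda)$, so this number has an exponential tail given the past. By (2), there is a constant $K_1\ge1$, independent of $\eta$, such that with probability at least $1-e^{-k}$,

$$N_j-N_{j-1}\le K_1(S_j+k).\tag{5}$$

Choose a constant $J$ so that $\eta\le1/(4\Lambda K_1)$. Then (4) and (5) give $N_j\le2N_{j-1}+4K_1k$. Hence $N_J\le2^J(N+4K_1k)$, except with probability $2Je^{-k}$. Replacing $k$ by $k+\ln(2J)$ finishes the proof. □

### Estimating Taylor Coefficients

Expand in variables $\zeta=(\zeta_u)_{u\in V}$:

$$q_v(\theta+\zeta)=\sum_{k\ge0}f_{v,k}(\theta).$$

Here $f_{v,k}(\theta)$ is a homogeneous polynomial of degree $k$ in $\zeta$, which we identify with its vector of coefficients. So $f_{v,0}=q_v$ and $f_{v,1}=\nabla q_v$, and an estimator for $f_{v,k}$ outputs zero or a signed monomial. We start with fully observed worlds.

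**Lemma 5.** *On $\Theta_0$, each $f_{v,k}$ has an estimator of magnitude $Gz^{-k}$, light uniformly in $k$.*

*Proof.* Write $\varphi_v(x)=\sum_Sc_{v,S}\prod_{u\in S}x_u$. The norm $\sum_S|c_S|2^{|S|}$ on functions of worlds is submultiplicative. A formula on at most $r$ atoms has norm at most $5^r$, because $x_u$ has norm $2$ and $1-x_u$ has norm $3$. Therefore $\sum_S|c_{v,S}|2^{|S|}\le G$.

Let $\theta\in\Theta_0$. For a set $S$, let $u_1,\dots,u_m$ list its atoms with $\theta_u=0$. Lemma 1(a) and the chain rule for probabilities give

$$q_v(\theta+\zeta)=\sum_Sc_{v,S}\prod_{i=1}^m(1-e^{-\zeta_{u_i}})\;q_{u_i}\big(\theta[u_1]\cdots[u_{i-1}]+\zeta\big).\tag{6}$$

This holds for positive $\zeta$, and therefore as an identity of power series. It determines all coefficients by induction on the degree.

Define a recursive procedure on $(v,\theta)$. Choose $S$ with probability $|c_{v,S}|/G$ and probe its atoms. For each $i$, choose $d\ge1$ with probability $Gz^d/d!$, record the factor $(-1)^{d-1}\zeta_{u_i}^d$, and recurse on $(u_i,\theta[u_1]\cdots[u_{i-1}])$. Return the product of $\operatorname{sign}c_{v,S}$, the recorded factors and the recursive outputs. Whenever a selection falls in its leftover probability, stop the whole computation with output $0$.

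The probabilities for $d$ sum to $G(e^z-1)=\frac12$, so the number of calls has a geometric tail. Also $\Pr[|S|\ge j]\le2^{-j}$. Thus the procedure is light. By (6) and induction on the degree, its mean is the power series $q_v(\theta+z\zeta)/G$. Replace outputs of degree other than $k$ by $0$. □

The next lemma is the heart of the proof. The magnitudes in its conclusion do not depend on the quality of the estimators in its hypothesis.

**Lemma 6.** *Let $t\le T$, and suppose all $q_v$ and $\nabla q_v$ have estimators on $\Theta_t$. Then for every $k\ge1$, each $f_{v,k}$ has an estimator on $\Theta_t$ of magnitude $AR^{k-1}$, light uniformly in $k$. In particular, $\|f_{v,k}\|_1\le AR^{k-1}$ on $\Theta_t$.*

*Proof.* By Lemmas 1(c) and 2, $\nabla q_v$ has an estimator Grad of magnitude $A$. By Lemma 3, $1/q_u$ has an estimator Inv of magnitude $B$.

*The recursion.* Put $g(\theta)=q_v(\theta+\zeta)$. By (1), applied at $\theta+\zeta$, the summand in (3) at a state $\theta$ is $-h_u\,\partial_ug$, where

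$$h_u=1-\frac{q_u(\theta)}{q_u(\theta+\zeta)}=\sum_{m\ge1}(-1)^{m-1}\Big(\frac1{q_u(\theta)}\sum_{j\ge1}f_{u,j}(\theta)\Big)^m .$$

Apply (3) to each Taylor coefficient of $g$. For $\ell\le t$ and $\theta\in\Theta_\ell$, this gives

$$f_{v,k}(\theta)=\mathbb E f_{v,k}(\theta^0)+\int_0^\ell\mathbb E\sum_{(i;\,j_1,\dots,j_m)}(-1)^{m-1}\sum_{u:\,\theta_u^s=s}\frac{\partial f_{v,i}(\theta^s)}{\partial\zeta_u}\prod_{d=1}^m\frac{f_{u,j_d}(\theta^s)}{q_u(\theta^s)}\;ds.\tag{7}$$

The first sum is over $m\ge1$ and positive integers with $i+j_1+\dots+j_m=k+1$. No degree above $k$ occurs on the right.

Set

$$a_k(s)=\frac{A\,R_s^{\,k-1}}{k^2},\qquad R_s=R_0e^{\gamma s}.$$

Algorithm 1 samples one term of (7). The instruction *toss* flips a fair coin and returns $0$ on tails. As soon as any call returns $0$, the whole computation stops with output $0$. All calls and runs use fresh randomness.

> **Taylor**$(v,k,\ell,\theta)$, for $\theta\in\Theta_\ell$
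>
> If $k=1$, return Grad$(v,\theta)$. Otherwise select a case below, returning $0$ with the leftover probability.
>
> **Case 0**, with probability $a_k(0)/a_k(\ell)$:
> 1. Run the process from $\theta$ to level $0$, reaching $\sigma$.
> 2. Return the output on $\sigma$ of the estimator of Lemma 5 for $f_{v,k}$, at magnitude $a_k(0)$.
>
> **Case** $(s;i;j_1,\dots,j_m)$, with density $2i\,a_i(s)\prod_d\big(2B\,a_{j_d}(s)\big)\big/a_k(\ell)$ in $s\in(0,\ell)$:
> 1. Run the process from $\theta$ to level $s$, reaching $\sigma$.
> 2. *Toss*, then set $Y\leftarrow$ Taylor$(v,i,s,\sigma)$.
> 3. Remove one of the $i$ variable factors of $Y$ uniformly at random, say $\zeta_u$. If $\sigma_u\ne s$, return $0$.
> 4. For $d=1,\dots,m$: *toss*, then set $Y\leftarrow Y\cdot{}$Inv$(u,\sigma)\cdot{}$Taylor$(u,j_d,s,\sigma)$.
> 5. Return $(-1)^{m-1}Y$.

**Algorithm 1:** Estimating $f_{v,k}(\theta)$ with magnitude $a_k(\ell)$.

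*The probabilities are valid.* Let $k\ge2$. Since $R_0\ge4G/z^2$ and $k^2\le4^{k-1}$, we have $a_k(0)\ge Gz^{-k}$. So the estimator in Case 0 exists.

The identity $1/(ij)=(1/i+1/j)/(i+j)$ implies $\sum_{i+j=h}(ij)^{-2}\le8/h^2$ for all $h$. Using this repeatedly, and then $R_s\ge32AB$, we get

$$\sum_{m\ge1}\ \sum_{j_1+\dots+j_m=j}\ \prod_d2Ba_{j_d}(s)\ \le\ 2Ba_j(s)\sum_{m\ge1}\Big(\frac{16AB}{R_s}\Big)^{m-1}\le\ 4Ba_j(s).$$

So the numerators of the densities at $s$ sum to at most

$$8B\sum_{i+j=k+1}i\,a_i(s)a_j(s)\ \le\ 64AB\,k\,a_k(s)\ \le\ \gamma(k-1)a_k(s)\ =\ a_k'(s).$$

The total probability of all cases is therefore at most $\big(a_k(0)+\int_0^\ell a_k'(s)\,ds\big)/a_k(\ell)=1$.

*The procedure is light.* Every recursive call is preceded by its own toss, so the number of calls has a geometric tail, uniformly in $k$. The test $\sigma_u\neq s$ takes two probes. View Algorithm 1 as a client whose states are drawn in full when they are created. It calls light procedures one after another on these states, so its number of probes has an exponential tail. Lemma 4 turns it into a light procedure that probes only $\theta$.

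*The mean is correct.* Let $\hat f_{v,k}(\ell,\theta)$ be $a_k(\ell)$ times the mean output. Conditioning on the selected case shows that $\hat f$ satisfies (7) for $k\ge2$. Indeed, the factors $2$, $i$ and $B$ in the density compensate for the tosses, the choice of a factor, and Inv.

For $k=1$ we have $\hat f=f$. Suppose equality holds in all degrees below $k$. The difference in degree $k$ is bounded, since the network is finite and $\Theta_t$ is compact. The only terms of (7) involving degree $k$ are $(i;j_1)=(k;1)$ and $(1;k)$. They are linear in that degree, with bounded coefficients. So the difference satisfies a homogeneous linear integral equation in $\ell$, and it vanishes by Gronwall's inequality.

Finally, $a_k(t)\le AR^{k-1}$. □

**Lemma 7.** *All $q_v$ and $\nabla q_v$ have estimators on $\Theta_T$, with constants depending only on $r,W,C$.*

*Proof.* They have estimators on $\Theta_0$ by Lemma 5. Assume they have estimators on $\Theta_t$, and let $\theta\in\Theta_{\min(t+\delta,T)}$.

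Define $\theta'\in\Theta_t$ by replacing each finite $\theta_u$ with $\min(\theta_u,t)$. A probe to $\theta'$ costs one probe to $\theta$. We have $\theta=\theta'+\zeta$, where $\zeta_u=\min(\delta,\max(\theta_u-t,0))$.

By Lemma 6, the series $\sum_kf_{v,k}(\theta')$ converges absolutely on the complex polydisc of radius $1/R=2\delta$. Its product with $Z(\theta'+\zeta)$ equals $Z(\theta'[v]+\zeta)$ near zero, and hence on the whole polydisc. Therefore

$$q_v(\theta)=q_v(\theta')+\sum_{k\ge1}f_{v,k}(\theta')(\zeta),\qquad\partial_uq_v(\theta)=\sum_{k\ge1}\frac{\partial f_{v,k}(\theta')}{\partial\zeta_u}(\zeta).$$

To estimate $q_v$, give term $k\ge1$ the weight $AR^{k-1}\delta^k$, and give $q_v(\theta')$ the magnitude of its estimator as weight. Select a term in proportion to its weight and run its estimator. Replace each factor $\zeta_u$ in the output by the $0/1$ answer to "$\theta_u\ge t+\delta\xi$?", with a fresh uniform $\xi\in(0,1)$. This answer has mean $\zeta_u/\delta$.

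To estimate $\nabla q_v$, use the weights $kAR^{k-1}\delta^{k-1}$. Keep one uniformly chosen factor as the output index, and replace the others in the same way.

Since $\delta R=\frac12$, both sets of weights have bounded sum and an exponential tail. So both procedures are estimators. The step $\delta$ is the same at every stage, and $\lceil T/\delta\rceil$ stages reach $\Theta_T$. □

### Explanation Finding

*Proof of Theorem 1.* It remains to show that (i) implies (iii). By Lemma 7, the coins of Lemma 3 exist on $\Theta_T$. Let $\omega$ consist of the marks and coin tapes of one run from level $T$ to level $0$, and let $X(p,\omega)$ be the world $\theta^0$. It has distribution $\mu^p$. Apply Lemma 4 to the client that probes $\theta^0_v$ once for each $v\in U$. □

*Proof of Theorem 2.* Take $\Lambda$, $J$ and $\eta=T/J$ from Lemma 4 with $t=T$. We discretize first the process and then the coins.

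Start from hard evidence $\theta\in\{0,T,\infty\}^V$. In rounds $j=J,\dots,1$, visit the atoms in a fixed order. A binary choice gives $u$ a mark in round $j$ with probability $\Lambda(1-e^{-\eta})\le1$. The mark succeeds with probability $q_u/\Lambda$, evaluated at the current state. If currently $\theta_u=j\eta$, it becomes $\infty$ after a successful mark and $(j-1)\eta$ otherwise. Coordinates equal to $0$ or $\infty$ do not change.

Let $\theta^-$ be $\theta$ with $\theta_u$ lowered by $\eta$. Comparing the weights of each world gives

$$Z(\theta)\mu^\theta=(1-e^{-\eta})Z(\theta[u])\mu^{\theta[u]}+e^{-\eta}Z(\theta^-)\mu^{\theta^-}.$$

The jump has probability $(1-e^{-\eta})q_u(\theta)$, so each step preserves the expectation of $\mu^\theta$. The final world thus has the required distribution.

All states now lie in the finite grid $\{0,\eta,\dots,T,\infty\}^V$. Let a coin read a whole coordinate the first time it probes it. A *history* is a sequence of distinct atoms with values from the grid. The event that a tape reads these atoms in this order, when fed these values, depends on the tape alone.

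For each possible mark and each history, introduce an independent choice distributed as the next action given this event. If the event is null, let the action be to output tails. There are at most $n+2$ actions: read an atom, output heads, or output tails. The conditional probabilities telescope along any run, so on every state the reads and the outcome keep their joint distribution. This is the argument of Kuhn (1953). We obtain a finite program that represents the network and satisfies (a).

Evaluate an atom recursively as in Lemma 4, with rounds as bands. Inequality (4) holds because an unexposed mark is present with probability at most $\Lambda\eta$. Inequality (5) holds unchanged. Each read of a coordinate accounts for at most one evidence value, $J$ mark choices, the choice that requested the read, and $J$ choices that end a coin.

So $v$ is computed by a decision tree over choices and evidence values. Under any hard evidence, it halts within depth $K\ln(1/\varepsilon)$ with probability at least $1-\varepsilon$. The tree has branching at most $n+2$, and its leaves up to that depth are the explanations required in (b). □

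### Computing Bounds

The program above may be very large, and we have not bounded the cost of computing its probabilities. Bounds of the same width can nevertheless be computed directly. For a fixed accuracy, there is also a representation whose size is linear in $n$.

**Theorem 3.** *Fix $r,W,C$. Let $v$ be an atom of an $(r,W)$-network of total influence at most $C$, and let $0<\varepsilon\le1/e$.*

*(a) Given $\theta\in\Theta_T$, a deterministic algorithm finds an interval of width $\varepsilon$ containing $\mu^\theta(v)$. It uses $n^{O(\log1/\varepsilon)}$ arithmetic operations and evaluations of $H$ and $\exp$.*

*(b) There are $O(n/\varepsilon^2)$ decision trees of depth $O(\log1/\varepsilon)$ over the evidence such that, for all hard evidence $p$, the fraction that output true is within $\varepsilon$ of $\mu^p(v)$.*

*Proof.* For (a) we use interpolation as in Barvinok (2016). Let $\psi(s)=q_v(s\theta)$, where infinite coordinates stay infinite. This is a ratio of entire functions. By Lemmas 6 and 7, it is holomorphic and bounded by $Q+A$ within distance $\delta$ of $[0,1]$.

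Put $c=\delta/2$ and $\chi(y)=-c\ln\big(1-(1-e^{-1-1/c})y\big)$. On the unit disc, $|\operatorname{Im}\chi|<c\pi/2$ and $-c<\operatorname{Re}\chi<1+c$. So $\chi$ maps the disc into that neighbourhood. Moreover $\chi(0)=0$, and $\chi(y_0)=1$ for a constant $y_0\in(0,1)$.

By Cauchy's estimate, the degree-$k$ Taylor polynomial of $\psi\circ\chi$, evaluated at $y_0$, is within $(Q+A)y_0^{k+1}/(1-y_0)$ of $q_v(\theta)$. Take $k=O(\log1/\varepsilon)$ and multiply by $p_v$. The coefficients up to order $k$ of $Z(s\theta)$ and $Z(s\theta[v])$ involve only worlds with at most $k$ true atoms among the finite coordinates. They can therefore be found by enumeration.

For (b), stop the procedure of Theorem 1(iii) for $U=\{v\}$ after $O(\log1/\varepsilon)$ probes, answering false if it has not finished. This changes its mean by at most $\varepsilon/2$. Draw $m$ independent tapes. By Hoeffding's inequality, their average errs by a further $\varepsilon/2$ on some hard evidence with probability at most $2\cdot3^ne^{-m\varepsilon^2/2}$. This is less than $1$ for a suitable $m=O(n/\varepsilon^2)$. □

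## 5 Beyond Weak Interactions

Bounded total influence holds when the weights are small. If $\alpha=(r-1)W/2<1$, the rows of Dobrushin's influence matrix sum to at most $\alpha$ under all evidence. His comparison theorem (see Georgii 1988, Chapter 8) then bounds the total influence by $1/(1-\alpha)$. The condition also holds far outside this range.

**Example 2.** The network of Example 1 has total influence at most $\beta/4$, for every $\beta$.

To see this, put $c=\beta/n$ and fix $u\ne v$. The ratio $\rho$ from Lemma 1 equals $\mathbb Ee^{-cN}$, where $N$ is the number of true atoms when $v$ is observed false. Let $N_0$ and $N_1$ be this number when $u$ is also observed false or true, respectively. Their distributions are proportional to $b_kw_k$ and $b_{k-1}w_k$. Here $w_k=e^{-ck(k-1)/2}$, and $b_k$ is the distribution of a sum of independent bits.

Both $b$ and $w$ are log-concave, so comparing likelihood ratios gives $N_0\preceq N_1\preceq N_0+1$ in stochastic order. Hence changing $p_u$ changes $\ln\rho$ by at most $c$, and the marginal of $v$ by at most $c/4$.

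All three theorems therefore apply for every fixed $\beta$, although Dobrushin's condition fails for $\beta>4$ and large $n$.

**Example 3.** Suppose all formulae are literals, or equivalences $a\leftrightarrow b$ of nonnegative weight. This is a ferromagnetic Ising model with spins $\sigma_u=2x_u-1$. Ding, Song, and Sun (2023) prove that, among all external fields, the effect on $\mathbb E\sigma_v$ of changing a pinned spin from $-1$ to $+1$ is largest at zero field.

The total influence is thus at most the zero-field susceptibility $\max_v\sum_u\mathbb E_0[\sigma_u\sigma_v]$. The theorems cover every such family with bounded weight per atom and bounded susceptibility, whether its interactions are sparse, dense or long-range.

## 6 Related Work

Bounds from explanations go back to Poole (1993), and Renkens et al. (2014) obtain two-sided bounds from explanations of a query and of its negation. Those methods start from a given program. Our question is when a Markov logic network has a program with short explanations.

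The closest results concern exact local sampling. Anand and Jerrum (2022) obtain it from strong spatial mixing on graphs of subexponential growth, and Liu, Wang, and Yin (2026) treat weak soft interactions. Feng et al. (2023) obtain deterministic estimates by enumerating runs of local samplers. Chen et al. (2026) apply such samplers to counting and conjecture that they exist more widely. Two recent preprints reach the tree uniqueness threshold (arXiv:2612.19537; arXiv:2612.31093). The second also derives local sampling for pairwise systems from coupling independence, and gives a degree-free bound for the hard-core model.

Theorem 1 allows any degree, any bounded arity and any bound on the weight per atom. It assumes only a bound on single-atom influences, which is also necessary. It does not subsume the earlier algorithms, since they bound running time and our hypothesis includes soft evidence.

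At bounded degree, coupling independence is known to imply deterministic approximate counting (Chen et al. 2024) and zero-freeness (Shao and Shi 2026). Yin and Zhang (2026) use analytic extrapolation to count in polynomial time, without a degree bound, for several specific models. For those models their algorithm is faster than Theorem 3(a). Such methods continue numerical approximations, whereas Lemma 7 continues exact estimators.

Several of our ingredients are borrowed. The revealing process is a form of the negative-fields localization of Chen and Eldan (2022). Controlling higher derivatives along a flow by a majorant follows Brydges and Kennedy (1987). Sampling a nonlinear integral equation by a branching process follows Le Jan and Sznitman (1997). Equation (6) is of Kirkwood–Salsburg type, and the division into bands resembles the analysis of Reingold and Vardi (2016). Nacu and Peres (2005) link analyticity to fast exact simulation in one variable. The new step is to combine these tools with the dimension-free reduction of magnitude in Lemma 2, which keeps the Taylor step from shrinking.

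## 7 Conclusions

For soft Markov logic networks of bounded arity and bounded weight per atom, total influence determines whether atoms can be generated exactly from a bounded expected amount of hard or one-sided soft evidence. The degree plays no role. When the influence is bounded, explanations of length $O(\log1/\varepsilon)$ account for all but $\varepsilon$ of the probability.

Our constants are very large. It remains open whether the program can be constructed efficiently, and whether a bound on influence under hard evidence alone suffices at unbounded degree.
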